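# Limit Points of Stochastic Approximation Algorithms and of the Mean ODE: A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two criteria relate a stochastic approximation algorithm to its mean ODE: a Lyapunov stable limit point is the limit, and a possible limit has an attraction domain of positive Lebesgue measure. They are studied for the algorithm with expanding truncations, nonincreasing Robbins–Monro steps, and bounded nondegenerate martingale noise (i.i.d. with a density for the second criterion). Each is shown to hold for all smooth regression functions if and only if the first $n$ steps sum to $O(\log n)$. Otherwise, each fails with probability one for an explicit polynomial that does not depend on the steps. For steps $n^{-\alpha}$, $1/2<\alpha<1$, any two polynomial vector fields that do not point outward at infinity can be imposed at once, one on almost every ODE solution and the other on the algorithm, by adding five variables. For the same steps, a polynomial with a unique root is given such that the algorithm converges to the root almost surely, while almost every ODE solution tends to a periodic orbit.**

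***Index Terms*—Attraction domain, delayed bifurcation, ODE method, step size, stochastic approximation.**

## I. Introduction

The ODE method [3], [4] studies the stochastic approximation (SA) algorithm of Robbins and Monro [1],

$$x_{n+1}=x_n+a_n\big(f(x_n)+\varepsilon_{n+1}\big),\tag{1}$$

by means of the equation

$$\dot x=f(x).\tag{2}$$

The limit points of a bounded trajectory of (1) form an internally chain transitive set of (2) [4], and exciting noise excludes convergence to a linearly unstable equilibrium [5], [6]. When roots are degenerate or nonisolated, these results do not say whether $x_n$ converges, or to which root.

Fang and Chen [2] raised both questions. They proved that a limit point is the limit if it is *dominantly stable*, an angle condition stronger than Lyapunov stability. They also showed that an almost sure limit can be unstable, and gave conditions, including a Lyapunov function, under which it is stable. They ended by suggesting that those conditions might be relaxed if stability were replaced by an attraction domain of positive measure, the notion of attractor due to Milnor [7]. Their work thus leads to two criteria.

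**(S)** Almost surely, if a Lyapunov stable equilibrium $\bar x$ is a limit point of $\{x_n\}$, then $x_n\to\bar x$.

**(M)** If $P(x_n\to\bar x)>0$, then the initial values from which (2) tends to $\bar x$ have positive Lebesgue measure.

This paper determines the nonincreasing Robbins–Monro steps for which these criteria are valid. Put $t_n=a_0+\dots+a_{n-1}$. Under the noise conditions of Section II, each criterion holds for all smooth $f$ if and only if

$$t_n=O(\log n).\tag{3}$$

For the common steps $n^{-\alpha}$, $1/2<\alpha<1$, the failure is stronger. There are polynomial regression functions of each of the following kinds.

- Almost every ODE solution converges to one root, and the algorithm converges almost surely to another.
- All roots are stable and all ODE solutions converge, yet the algorithm almost surely does not converge.
- The root is unique and the algorithm converges to it almost surely, yet almost every ODE solution tends to a periodic orbit.

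The sufficiency of (3) is the easier half. It rests on exponential shadowing, developed by Hirsch [8] and by Benaïm and Hirsch [9], and applied to convergence of the iterates by Benaïm [10]. Our main contribution is the converse half.

Positive results for slower steps are known under additional structure. For analytic gradients, bounded iterates converge when $\alpha>3/4$ [11], and indeed when $\alpha>2/3$ [12]. Discrepancies between the iterates and the flow have recently been found for subgradient methods [13], [14], where the drift is discontinuous. Additive noise of constant intensity is known to be able to stabilize an ODE [15]. Here the drift is polynomial and the accumulated noise $\sum a_n\varepsilon_{n+1}$ converges.

Our construction uses a known effect. A solution that passes slowly through a bifurcation leaves the unstable branch only after a delay [16], and noise shortens this delay unless it is exponentially small [17]. Very weak noise can therefore control a slow–fast oscillation [18]. We arrange infinitely many such passages at a degenerate equilibrium. Condition (3) says precisely that the steps are exponentially small in the time $t_n$.

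Section II gives the algorithm and four lemmas. Section III proves (S) and (M) under (3). Section IV constructs polynomial systems that detect the noise, and Section V derives the main results from them.

## II. The Algorithm and Its Noise

Since $f:\mathbb R^d\to\mathbb R^d$ may grow quickly, we use the expanding truncations of Chen and Zhu [19], as in [2]. Fix $x^*\in\mathbb R^d$ and positive numbers $M_k\uparrow\infty$. Set

$$\hat x_{n+1}=x_n+a_n\big(f(x_n)+\varepsilon_{n+1}\big),\qquad 
x_{n+1}=\begin{cases}\hat x_{n+1},&|\hat x_{n+1}|\le M_{\sigma_n},\\ x^*,&\text{otherwise},\end{cases}\tag{4}$$

where $\sigma_n$ counts the earlier truncations. Unless stated otherwise, $\{x_n\}$ is generated by (4), with arbitrary $x_0$, $x^*$ and $\{M_k\}$.

Conditions C1) and C2) are assumed throughout.

**C1)** $a_n>0$ is nonincreasing for large $n$, $\sum a_n=\infty$, and $\sum a_n^2<\infty$.

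**C2)** $\{\varepsilon_n,\mathcal F_n\}$ is a martingale difference sequence, and $x_0$ is $\mathcal F_0$-measurable. For some constants $b,B>0$,
$$|\varepsilon_n|\le B,\qquad E[\varepsilon_{n+1}\varepsilon_{n+1}^{T}\mid\mathcal F_n]\ge b^2I.$$

The next condition is used only to prove (M).

**C3)** The $\varepsilon_n$ are i.i.d. with a density and are independent of $x_0$.

*Remark 1:* C1) implies $na_n^2\to0$. It also implies $a_nt_n\to0$, because $a_nt_n\le a_nt_N+\sum_{k\ge N}a_k^2$ for large $N\le n$. Hence, for large $n$,

$$a_n\le n^{-1/2},\qquad a_n\le t_n^{-1},\qquad a_n\log n\le 2a_n\log(1/a_n)\le 2t_n^{-1}\log t_n.\tag{5}$$

The following lemmas are proved in the Appendix. The letter $\xi_n$ denotes whichever coordinates of $\varepsilon_n$ drive the variable under discussion. A pair of real coordinates is often read as a complex number.

*Lemma 1:* Let $\{H_n\}$ be adapted. Almost surely on $\{\sup|H_n|<\infty\}$, the series $\sum a_nH_n^T\varepsilon_{n+1}$ converges, and there is a finite random $C$ such that, for all large $n$,

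$$\Big|\sum_{k=n}^{m-1}a_kH_k^T\varepsilon_{k+1}\Big|\le C(a_nT\log n)^{1/2}\quad\text{whenever } t_m-t_n\le T,\ \ 1\le T\le n.$$

*Lemma 2:* Let $\zeta_n$ and $c_n$ be adapted real or complex scalars. With probability one, the following do not all hold:

- $\zeta_{n+1}=c_n\zeta_n+a_n\xi_{n+1}$ for all large $n$;
- $\sum\big||c_n|-1\big|<\infty$;
- $\zeta_n\to0$.

*Lemma 3:* Let $y_n$ and $\lambda_n$ be adapted real scalars. Consider the event that both are bounded and
$$y_{n+1}=y_n+a_n(\lambda_n-y_n^2)y_n+a_n\xi_{n+1}\quad\text{for all large }n.$$
There is $C_0=C_0(b,B)$ such that, almost surely on this event, the following holds for all large $n$, all $m'\ge m>n$, and all $\mu\in\{1,\frac12,\frac14,\dots\}$. Suppose that

1. $\lambda_k\ge2\mu$ for $n\le k\le m'$;
2. every sum of $a_k\xi_{k+1}$ over a subinterval of $[n,m')$ has modulus at most $\sqrt\mu/2$;
3. $\mu(t_m-t_n)>C_0\log\big(1/(\mu a_m)\big)$.

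Then $y_k^2\ge\mu/4$ for $m\le k\le m'$.

*Lemma 4:* Let $c,r>0$ and $\nu\ge0$. Suppose that $u_k\ge0$ and $u_{k+1}\le u_k-ca_ku_k^{r+1}+e_k$ for $n\le k<m$. If every sum of $e_k$ over a subinterval of $[n,m)$ is at most $\nu$, then
$$u_m\le2\nu+C(c,r)(t_m-t_n)^{-1/r}.$$

## III. Steps With Logarithmic Sums

Put $R_n=\sum_{k\ge n}a_k\varepsilon_{k+1}$. Under (3), the first bound in (5) gives $a_n\le e^{-4\delta t_n}$ for some constant $\delta>0$ and all large $n$. Divide the tail into blocks whose steps sum to a number in $[1,2]$. By Lemma 1, a block starting at $k$ contributes $O(a_k^{1/3})$ to $R_n$. Summing over the blocks gives, almost surely for all large $n$,

$$a_n+|R_n|\le e^{-\delta t_n}.\tag{6}$$

The next proposition is a deterministic, local form of exponential shadowing.

*Proposition 1:* Let $f$ be $C^1$ with $f(0)=0$, and suppose that $A=Df(0)$ has no eigenvalue with positive real part. Given $\delta>0$, there are $r,\kappa,C,N_0>0$ with the following properties.

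a) Let $N_0\le N<N'\le\infty$. Suppose that (6) holds for $n\ge N$, and that (1) holds with $|x_n|\le r$ for $N\le n<N'$. Then (2) has a solution $Y$ on $[t_N,t_{N'}]$ such that

$$|Y(t)-x_n|\le Ce^{-\delta t_N-\kappa(t_n-t_N)}\tag{7}$$

whenever $t$ lies in this interval and in $[t_n,t_{n+1}]$, $n\ge N$.

b) Suppose also that $f$ is $C^2$ and $N'=\infty$. For two such sequences $\{x_n\}$, $\{x_n'\}$ driven by the same noise, the corresponding solutions satisfy
$$|Y(t_N)-Y'(t_N)|\ge\tfrac12|x_N-x_N'|.$$

*Proof:* On $[t_n,t_{n+1}]$ put $X(t)=x_n+R_n+(t-t_n)f(x_n)$. This function is continuous and solves $\dot X=f(X)+e$, where $e(t)=f(x_n)-f(X(t))=O(e^{-\delta t})$.

Let $P_s$ and $P_c$ be the stable and central spectral projections of $A$. Choose $\kappa\in(0,\delta/2]$ so that all stable eigenvalues have real part less than $-3\kappa$. Write $\|u\|_\kappa=\sup_t e^{\kappa(t-t_N)}|u(t)|$. The operator

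$$\mathcal Gu(t)=\int_{t_N}^te^{A(t-\tau)}P_su(\tau)\,d\tau-\int_t^{t_{N'}}e^{A(t-\tau)}P_cu(\tau)\,d\tau$$

is bounded for both $\|\cdot\|_\kappa$ and $\|\cdot\|_{2\kappa}$, by a constant $G$ independent of $N,N'$. Choose $r$ so that $Q(x)=f(x)-Ax$ has Lipschitz constant at most $1/(2G)$ on $\{|x|\le3r\}$.

For large $N$ we have $|X|\le2r$, and the map
$$\Delta\mapsto\mathcal G[Q(X+\Delta)-Q(X)-e]$$
is a contraction of $\{\|\Delta\|_{2\kappa}\le r\}$. Its fixed point satisfies $\|\Delta\|_{2\kappa}\le Ce^{-\delta t_N}$. The function $Y=X+\Delta$ solves (2), which proves a).

For b), use an inner product in which $\langle Ax,x\rangle\le\frac\kappa2\langle x,x\rangle$. If $r$ is small and $N$ is large, step $n$ increases the distance between the two sequences by a factor at most $1+\kappa a_n$ in the associated norm. Thus, on $[t_n,t_{n+1}]$,
$$|x_n-x_n'|+|X(t)-X'(t)|\le Ce^{\kappa(t-t_N)}|x_N-x_N'|.$$
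For $\varphi=f$ or $\varphi=Q$ on the ball considered,
$$|\varphi(u+v)-\varphi(u)-\varphi(u'+v')+\varphi(u')|\le\operatorname{Lip}(\varphi)|v-v'|+C|v||u-u'|.$$
With $\varphi=f$, this gives $\|e-e'\|_\kappa\le Ce^{-\delta t_N}|x_N-x_N'|$. With $\varphi=Q$ in the two fixed point equations, it then gives
$$\|\Delta-\Delta'\|_\kappa\le\tfrac12\|\Delta-\Delta'\|_\kappa+Ce^{-\delta t_N}|x_N-x_N'|.$$
Since $Y(t_N)=x_N+R_N+\Delta(t_N)$, assertion b) follows for large $N$. □

*Theorem 1:* Assume C1), C2) and (3).

a) If $f$ is $C^1$, then (S) holds, simultaneously for all stable equilibria.

b) If $f$ is $C^2$ and C3) holds, then (M) holds.

*Proof:* On any path, only finitely many truncations occur from a given bounded set. Indeed, either there are finitely many truncations in all, or $M_{\sigma_n}\to\infty$.

a) Fix a path satisfying (6) for large $n$, and let $\bar x=0$ be a stable limit point. Stability excludes eigenvalues with positive real part, so Proposition 1 applies.

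Given $\eta<r/2$, choose $\eta'\le\eta$ so that solutions starting within $\eta'$ of $0$ stay within $\eta$. Take $N$ large with $|x_N|<\eta'/2$ and $Ce^{-\delta t_N}<\eta'/2$. Let $N'$ be the first later index with $|x_{N'}|>r$. By (7), $|Y(t_N)|<\eta'$, and hence $|x_n|\le2\eta<r$ for $N\le n\le N'$. Therefore $N'=\infty$. Since $\eta$ is arbitrary, $x_n\to0$.

b) Suppose $P(x_n\to0)>0$. Then $f(0)=0$, because the noise series converges. By [6, Theorem 2.2.4], under C1) and C2) the recursion (1) with $f\in C^2$ almost surely does not converge to an equilibrium at which $Df$ has an eigenvalue with positive real part. Applying this from each deterministic starting time shows that Proposition 1 is available.

For large $N$, the following event has positive probability: there is no truncation from step $N-1$ onward, (6) and $|x_n|\le r$ hold for all $n\ge N$, and $x_n\to0$. By C3), $\hat x_N$ has a density and is independent of $(\varepsilon_k)_{k>N}$.

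Fubini's theorem therefore provides a noise sequence satisfying (6) for $n\ge N$, and a set $S$ of positive measure, such that (1) started in $S$ at time $N$ stays in $\{|x|\le r\}$ and tends to $0$. By (7), the map $x_N\mapsto Y(t_N)$ sends $S$ into the attraction domain of $0$. Its inverse is Lipschitz by Proposition 1b), so the attraction domain is not a null set. □

## IV. Polynomial Systems That Detect the Noise

Let $\zeta\in\mathbb C$, $\rho=|\zeta|^2$, and $y=(y^{(1)},y^{(2)},y^{(3)})\in\mathbb R^3$. Define

$$\lambda_l(\zeta)=7\big(\operatorname{Re}(\zeta e^{-il\pi/3})\big)^2-4\rho,\qquad l=1,2,3.$$

Each $\lambda_l$ is at most $3\rho$ and has mean $-\rho/2$ on a circle about $0$. Every $\zeta\ne0$ makes an angle at most $\pi/6$ with one of the lines $\mathbb Re^{il\pi/3}$. In terms of the angle with the $l$th line,

$$\lambda_l\ge\tfrac54\rho\ \text{ if the angle is at most }\tfrac\pi6,\qquad \lambda_l\ge\tfrac12\rho\ \text{ if it is at most }\tfrac\pi5.\tag{8}$$

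Consider

$$\dot\zeta=(i\omega-p-q)\zeta,\qquad \dot y^{(l)}=\big(\lambda_l(\zeta)-(y^{(l)})^2\big)y^{(l)},\qquad p=\omega|y|^2.\tag{9}$$

*Definition 1:* The polynomial field $F_0$ on $\mathbb R^6$, with state $w=(s,\zeta,y)$, is given by (9) and
$$\omega=s^2,\qquad q=0,\qquad \dot s=-s^3/20.$$
For an integer $j\ge2$, the polynomial field $F_j$ on $\mathbb R^5$, with state $w=(\zeta,y)$, is given by (9) and
$$\omega=\rho^j,\qquad q=\rho^{j+2}.$$

As $\zeta$ rotates, each $y^{(l)}$ is alternately contracted and expanded. For the ODE, contraction prevails. For the algorithm, the noise limits the contraction, and the next expansion can restore $|y|^2$ to the order of $\rho$. The polynomial $p$ records the difference.

*Proposition 2:* For $F_0$ and for each $F_j$, the origin is stable. For solutions starting near it, $\int_0^\infty p\,dt$ is finite and tends to zero as $w(0)\to0$. Moreover:

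a) For $F_0$, the attraction domain of $0$ is contained in $\{\zeta=0\}$.

b) For $F_j$, every solution tends to $0$ and has $\int_0^\infty p\,dt<\infty$. If $\zeta(0)\ne0$, then $\int_0^\infty q\,dt=\infty$.

*Proof:* The quantities $s^2$ and $\rho$ are nonincreasing, and
$$y^{(l)}(t)^2\le\max\{y^{(l)}(0)^2,\,3\rho(0)\}.$$
This gives stability and boundedness.

Let $w(0)$ be small. If $\omega(0)=0$, then $p\equiv0$, so assume $\omega>0$. Put $\theta(t)=\int_0^t\omega$ and $D=\rho/\omega$. Then $\dot D=\eta\rho$, where
$$\eta=\tfrac1{10}-2|y|^2\ \text{ for }F_0,\qquad \eta=2(j-1)(|y|^2+\rho^2)\ \text{ for }F_j.$$
In both cases $0\le\eta\le1/10$. With $\phi=\arg\zeta-l\pi/3$, we have $\dot\phi=\omega$ and
$$2\lambda_l=7\rho\cos2\phi-\rho=\tfrac72\tfrac d{dt}(D\sin2\phi)-\tfrac72\eta\rho\sin2\phi-\rho.$$
For $\tau<t$, let $I=\int_\tau^t\rho$. Then $D(t)\le D(\tau)+I/10$ and $I\ge D(\tau)(\theta(t)-\theta(\tau))$. Consequently,

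$$\int_\tau^t2\lambda_l\le7D(\tau)-\tfrac3{10}I\le0\quad\text{if }\theta(t)-\theta(\tau)\ge24.\tag{10}$$

This also holds trivially if $\zeta\equiv0$.

Regard $\omega$ as a function of $\theta$. For $F_0$, $\omega=\omega(0)e^{-\theta/10}$. For $F_j$, $d\rho/d\theta\le-2\rho^3$, so $\omega\le\rho^2\le1/(4\theta)$. In both cases $\omega\le4/\theta$. It therefore takes time at least $\theta^2/8$ to reach the angle $\theta$.

Let $u=(y^{(l)})^2$. Unless $u\equiv0$, we have $\frac d{dt}u^{-1}=-2\lambda_lu^{-1}+2$. By (10), when $\theta(t)>24$,
$$\frac1{u(t)}\ge2\int_0^t\exp\Big(-\int_\tau^t2\lambda_l\Big)d\tau\ge\frac{(\theta(t)-24)^2}4.$$
With $U=\sup_t|y(t)|^2$, it follows that
$$\int_0^\infty p\,dt=\int|y|^2d\theta\le24U+\int_0^\infty\min\{U,12\theta^{-2}\}\,d\theta.$$
The right side is finite and tends to zero with $U$.

Every solution tending to $0$ thus has $\int p<\infty$. Also,
$$\rho(t)=\rho(0)\exp\Big(-2\int_0^t(p+q)\Big),$$
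which proves a). For $F_j$, the inequality $\dot\rho\le-2\rho^{j+3}$ gives $\rho\to0$, and then $y\to0$. The same formula now proves b). □

For $j\ge2$, put
$$\beta_j=\frac j{j+5}-\frac1{j+2}.$$
Thus $\beta_2=1/36$ and $\beta_j\to1$. We shall use the condition

$$\log(1/a_n)=O(t_n^\beta)\quad\text{for some }\beta\in(0,\beta_j).\tag{11}$$

*Remark 2:* Condition (11) holds with $j=2$ for all the steps $a_n=c\,n^{-\alpha}$, $c>0$, $1/2<\alpha<1$. For any $\delta>0$, it holds for $a_n=(\log n)^\delta/n$ once $\beta_j>1/(1+\delta)$.

*Proposition 3:* Let $\{w_n\}$ be adapted, and write $p_n=p(w_n)$, $q_n=q(w_n)$. The following hold almost surely on the event that $\{w_n\}$ is bounded and $w_{n+1}=w_n+a_n(F(w_n)+\xi_{n+1})$ for all large $n$.

a) If $F=F_0$ and (3) fails, then $w_n\to0$ and $\sum a_np_n=\infty$.

b) If $F=F_j$ and (11) holds, then $w_n\to0$, $\sum a_np_n=\infty$, and $\sum a_nq_n<\infty$.

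c) If $F=F_j$ and (3) holds, then $w_n\to0$, $\sum a_np_n<\infty$, and $\sum a_nq_n=\infty$.

*Proof:* We work on a path where Lemmas 1–3 hold. Constants may depend on the path.

*1) Common facts.* We have

$$\rho_{n+1}=\rho_n-2a_n(p_n+q_n)\rho_n+2a_n\operatorname{Re}(\bar\zeta_n\xi_{n+1})+O(a_n^2).\tag{12}$$

The last two terms form convergent series. Hence

$$\rho_n\text{ converges},\qquad\sum a_n(p_n+q_n)\rho_n<\infty.\tag{13}$$

Suppose $\rho_n\to0$. For any $\eta>0$, the drift of $y_n^{(l)}$ eventually points toward zero with magnitude at least $\eta^3/2$ whenever $|y_n^{(l)}|\ge\eta$. The noise series converges, so $y_n\to0$. Moreover, the multiplier of $\zeta_n$ has modulus $1-a_n(p_n+q_n)+O(a_n^2)$. By Lemma 2,

$$\rho_n\to0\quad\Longrightarrow\quad y_n\to0\ \text{ and }\ \sum a_n(p_n+q_n)=\infty.\tag{14}$$

For $F_j$, (13) gives $\sum a_n\rho_n^{j+3}<\infty$. Thus $\rho_n\to0$, and $w_n\to0$.

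*2) Proof of a).* Here

$$s_{n+1}^2=s_n^2-a_ns_n^4/10+2a_ns_n\xi_{n+1}+O(a_n^2).\tag{15}$$

As above, $s_n\to0$. Lemma 2, applied to $s_n$, gives $\sum a_n\omega_n=\infty$. By (14), it remains to exclude the possibility $\rho_n\to\rho_\infty>0$.

Suppose this happens. Then (13) gives $\sum a_np_n<\infty$. The increment of $\arg\zeta_n$ is
$$a_n\omega_n+a_n\operatorname{Im}(\xi_{n+1}/\zeta_n)+O(a_n^2),$$
and the last two terms form convergent series.

Fix a dyadic $\mu\le\min\{1,\rho_\infty/8\}$. Put $L'=3C_0/\mu$, and let $L\ge3L'$ be a large constant.

The ratio $(t_{n^2}-t_n)/\log n$ is unbounded, since otherwise summation along $n=2^{2^k}$ would give (3). So there are arbitrarily large $n$ with $t_{n^2}-t_n\ge L\log n+2$. For such $n$, let $m$ be the first index with $t_m-t_n\ge L\log n$. Then $t_{n^2}-t_m\ge1$, and monotonicity gives

$$a_m\ge n^{-2}.\tag{16}$$

Let $n'$ be the last index with $t_m-t_{n'}\ge L'\log n$. By Lemma 1 and (5), the error sums in (15) over subintervals of $[n,m)$ are $O(n^{-1/5})$. Lemma 4 then gives, with an absolute constant $C_1$,
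$$\omega_k\le\frac{C_1}{L\log n}+O(n^{-1/5}),\qquad n'\le k\le m.$$
If $L$ was chosen large enough, then $\sum_{k=n'}^{m-1}a_k\omega_k\le\pi/60$ for all large such $n$.

Since $\sum a_k\omega_k=\infty$, there is a first $m'>m$ with $\sum_{k=n'}^{m'-1}a_k\omega_k\ge\pi/40$. On $[n',m']$, the argument of $\zeta_k$ changes by at most $\pi/40+o(1)<\pi/30$. By (8), there is an $l$ such that
$$\lambda_l(\zeta_k)\ge\rho_k/2\ge2\mu\quad\text{throughout }[n',m'].$$
The noise sums on this interval tend to zero as $n\to\infty$. By (16),
$$\mu(t_m-t_{n'})\ge3C_0\log n>C_0\log\big(1/(\mu a_m)\big).$$
Lemma 3 therefore gives $|y_k|^2\ge\mu/4$ on $[m,m']$, and so
$$\sum_{k=m}^{m'-1}a_kp_k\ge\frac\mu4\Big(\frac\pi{40}-\frac\pi{60}\Big).$$
This occurs for arbitrarily large $m$, contradicting $\sum a_kp_k<\infty$.

*3) Proof of b).* For large $m$, write $t=t_m$. Consider an interval $[n,m]$ with $t_m-t_n\in[T,T+1]$, where $1\le T=o(t)$. By Lemma 1 and (5), all noise sums on it, and all error sums in (12), are

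$$O\big((Tt^{-1}\log t)^{1/2}\big).\tag{17}$$

First take $T=t^{(j+2)/(j+4)}$. Lemma 4 with $r=j+2$ gives $\rho_m=O(t^{-1/(j+4)}\sqrt{\log t})$. Thus, for large $m$,

$$\rho_m\le t_m^{-1/(j+5)}.\tag{18}$$

Since $\beta<\beta_j$, we can choose $\gamma$ and $\kappa$ such that
$$\frac1{j+2}<\gamma<\frac5{j+5},\qquad\gamma+\beta<\kappa<\frac j{j+5}.$$
In particular, $\gamma+\kappa<1$.

Suppose $\rho_m\ge t^{-\gamma}$, and now take $T=t^\kappa$. The bound (17) is then $o(|\zeta_m|)$. By (9) and (18),
$$\max_{n\le k\le m}|\zeta_k-\zeta_m|\le Ct^{\kappa-j/(j+5)}\max_{n\le k\le m}|\zeta_k|+o(|\zeta_m|).$$
Hence $\zeta_k=(1+o(1))\zeta_m$ uniformly on $[n,m]$. By (8), one of the $\lambda_l(\zeta_k)$ is at least $\rho_m$ throughout this interval.

Take the dyadic $\mu\in(\rho_m/4,\rho_m/2]$. Then $\mu(t_m-t_n)\ge t^{\kappa-\gamma}/4$, whereas $\log(1/(\mu a_m))=O(t^\beta)$. Lemma 3 with $m'=m$ gives $|y_m|^2\ge\rho_m/16$, that is, $q_m\le16p_m\rho_m$.

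Allowing also for the case $\rho_m<t^{-\gamma}$, we obtain for all large $m$
$$q_m\le16p_m\rho_m+t_m^{-\gamma(j+2)}.$$
Since $\gamma(j+2)>1$, (13) yields $\sum a_mq_m<\infty$. Then (14) yields $\sum a_mp_m=\infty$.

*4) Proof of c).* We have $w_n\to0$ and $DF_j(0)=0$. By Proposition 1, some solution $Y$ of $\dot w=F_j(w)$ satisfies $|Y(t)-w_n|=O(e^{-\kappa t})$ on $[t_n,t_{n+1}]$, for some $\kappa>0$. Proposition 2 gives $\int p(Y)\,dt<\infty$, so $\sum a_np_n<\infty$. Now apply (14). □

## V. Failure of the ODE Criteria for Slower Steps

We attach a further variable $z$ to these systems and write $x=(w,z)$. The next lemma allows Proposition 3 to be applied to (4).

*Lemma 5:* Let $f(w,z)=(F(w),G(w,z))$, where $F$ is $F_0$ or $F_j$, and $G$ is continuous. Suppose that $z^TG(w,z)\le0$ whenever $|z|$ exceeds some constant. The variable $z$ may also be absent. Then, almost surely, (4) has finitely many truncations and $\{x_n\}$ is bounded.

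*Proof:* Omitting absent variables, put
$$v=(s^2-R)_+^3+(\rho-R)_+^3+\sum_l\big((y^{(l)})^2-3R-3\big)_+^3+(|z|^2-R)_+^3.$$
For large $R$, $v(x^*)=0$. On the compact set $\{v\le1\}$ we have $\lambda_l\le3R+3$, so $f^T\nabla v\le0$ there. Since $v$ is $C^2$,
$$E[v(\hat x_{n+1})\mid\mathcal F_n]\le v(x_n)+Ca_n^2\quad\text{when }v(x_n)\le1.$$
Let $k$ be so large that $\{v\le1\}\subset\{|x|\le M_k\}$. After the $k$th truncation, another requires $v(\hat x_n)$ to exceed $1$. The $k$th restart occurs at a time at least $k$. By optional stopping, the probability of a further truncation is at most $C\sum_{n\ge k}a_n^2$, which tends to zero. Boundedness follows from (4). □

*Theorem 2:* Assume C1) and C2), and suppose that (3) fails.

a) Let $f(w,z)=(F_0(w),\,ip(w)z)$ on $\mathbb R^6\times\mathbb C$. Every point $(0,z)$ is a stable equilibrium. Almost surely, the limit points of $\{x_n\}$ form a circle $\{0\}\times\{|z|=r\}$ with $r>0$.

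b) Let $f=F_0$. Then $x_n\to0$ almost surely, and the attraction domain of $0$ for (2) has measure zero.

*Proof:* Part b) follows from Lemma 5 and Propositions 2a) and 3a).

In a), ODE solutions satisfy $|z(t)-z(0)|\le|z(0)|\int_0^\infty p\,dt$. Stability follows from Proposition 2.

For the algorithm, $w_n\to0$ and $\sum a_np_n=\infty$. Eventually,
$$z_{n+1}=(1+ia_np_n)z_n+a_n\xi_{n+1}.$$
By Lemma 1, $|z_n|^2$ converges, and by Lemma 2 its limit is positive. The increments of $\arg z_n$ equal $a_np_n$ plus the terms of a convergent series. They tend to zero and have infinite sum. Every point of the circle is therefore a limit point. □

Theorems 1 and 2 together give the threshold.

*Corollary 1:* For steps satisfying C1), the following are equivalent. Statements 2)–4) refer to all dimensions and all initial values.

1. $t_n=O(\log n)$.
2. (S) holds for every $C^1$ function $f$ and every noise satisfying C2).
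3. (M) holds for every $C^2$ function $f$ and every noise satisfying C2) and C3).
4. For every polynomial $f$, with i.i.d. noise uniform on $[-1,1]^d$, a point that is the almost sure limit from every initial value has an attraction domain of positive measure.

Under (11), the behavior of the ODE and that of the algorithm can be prescribed separately.

*Definition 2:* A bounded curve or sequence *follows* a vector field $g$ if its set of limit points is internally chain transitive for $\dot z=g(z)$. This means that the set is compact and invariant, and that any two of its points can be joined within it by chains of arbitrarily long orbit segments with arbitrarily small jumps.

If $g$ has a globally asymptotically stable equilibrium, following $g$ means converging to that equilibrium.

We use the limit set theorem [4, Proposition 4.1 and Theorem 5.7] in two forms, for locally Lipschitz $g$. A bounded solution of $\dot z=g(z)+e(t)$ follows $g$ if $e$ is integrable. A bounded sequence $z_{n+1}=z_n+b_ng(z_n)+e_n$ follows $g$ if $0<b_n\to0$, $\sum b_n=\infty$, and $\sum e_n$ converges.

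*Theorem 3:* Assume C1) and C2). Let $g,h$ be polynomial vector fields on $\mathbb R^m$ with $z^Tg(z)\le0$ and $z^Th(z)\le0$ for large $|z|$. Define the polynomial

$$f(w,z)=\big(F_j(w),\ q(w)g(z)+p(w)h(z)\big)\quad\text{on }\mathbb R^{5+m}.\tag{19}$$

a) For every solution of (2) starting outside the subspace $\{\zeta=0\}$, $w(t)\to0$ and $z(t)$ follows $g$.

b) Under (3), almost surely $w_n\to0$ and $z_n$ follows $g$.

c) Under (11), almost surely $w_n\to0$ and $z_n$ follows $h$.

*Proof:* a) The curve $z(t)$ is bounded because $p,q\ge0$. By Proposition 2b), $\tau=\int_0^tq$ increases strictly to infinity. In this time,
$$\frac{dz}{d\tau}=g(z)+\frac pq\,h(z).$$
The last term is integrable, since $\int(p/q)\,d\tau=\int p\,dt<\infty$.

c) By Lemma 5, the sequence is bounded and eventually untruncated. Put $b_n=a_np_n+2^{-n}$. Then $z_{n+1}=z_n+b_nh(z_n)+e_n$ for large $n$, where
$$e_n=a_nq_ng(z_n)+a_n\xi_{n+1}-2^{-n}h(z_n).$$
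By Proposition 3b), $\sum b_n=\infty$ and $\sum e_n$ converges.

b) Exchange $(p,h)$ and $(q,g)$ in this argument, and use Proposition 3c). □

*Example 1:* In (19), take $j=2$, $m=1$, $g(z)=-z$ and $h(z)=1-z$. Almost every ODE solution converges to the root $(0,0)$. So does the algorithm, almost surely, if $a_n=c/n$. If $a_n=c\,n^{-\alpha}$ with any $\alpha\in(1/2,1)$, the algorithm converges almost surely to the root $(0,1)$, from every initial value.

*Example 2:* In (19), take $z\in\mathbb C$, $g=0$ and $h(z)=iz$. The root set is $\{0\}\times\mathbb C$. By Proposition 2, every root is stable and every ODE solution converges. Under (11), Proposition 3b) and the proof of Theorem 2a) show that the limit set of the algorithm is almost surely a circle.

Nonisolated roots are not needed for the failure of (M).

*Theorem 4:* Assume C1), C2) and (11).

a) The polynomial
$$f(w,z)=\Big(F_j(w),\ \big[i-p(w)+q(w)(1-|z|^2)\big]z\Big)\quad\text{on }\mathbb R^5\times\mathbb C$$
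has the unique root $0$. From every initial value, algorithm (4) converges to $0$ almost surely. Every solution of (2) with $\zeta(0)\ne0$ and $z(0)\ne0$ tends to the periodic orbit $\{w=0,\ |z|=1\}$.

b) There is a $C^\infty$ function $f$ on $\mathbb R^7$, of linear growth and with the unique root $0$, such that the untruncated algorithm (1) converges to $0$ almost surely from every initial value, while almost every solution of (2) tends to infinity.

*Proof:* a) By Proposition 2b), $F_j$ vanishes only at $w=0$. There the second component of $f$ is $iz$, so the root is unique.

For an ODE solution as in the statement, $u=|z|^{-2}-1$ satisfies $\dot u=2(p-q)u+2p$. Since $\int p<\infty$ and $\int q=\infty$, variation of constants gives $u\to0$.

For the algorithm, Lemmas 1 and 5 and Proposition 3b) give $w_n\to0$ and
$$|z_{n+1}|^2=|z_n|^2-2a_np_n|z_n|^2+e_n,$$
with $\sum e_n$ convergent. Hence $|z_n|$ converges and $\sum a_np_n|z_n|^2<\infty$. Since $\sum a_np_n=\infty$, the limit is zero.

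b) Choose a smooth $\chi(w)>0$, equal to $1$ near $0$, such that $\chi F_j$, $\chi p$ and $\chi q$ are bounded. Put
$$f(w,z)=\big(\chi F_j,\ [i+\chi(q-p)]z\big).$$
Its only root is $0$. The $w$-component of the ODE is a time change of $\dot w=F_j(w)$. By Proposition 2b), $|z(t)|\to\infty$ whenever $\zeta(0)\ne0$ and $z(0)\ne0$.

For (1) we use the Robbins–Siegmund theorem [20]. It states that if nonnegative adapted sequences satisfy $E[V_{n+1}\mid\mathcal F_n]\le(1+A_n)V_n+B_n-D_n$, then $V_n$ converges and $\sum D_n<\infty$ almost surely on $\{\sum(A_n+B_n)<\infty\}$.

Write $\chi_n=\chi(w_n)$. Taking $V_n=\rho_n$ shows that $\rho_n$ converges and $\sum a_n\chi_nq_n\rho_n<\infty$. The drift of $y_n^{(l)}$ is bounded, and it points toward zero when $(y_n^{(l)})^2>3\sup_k\rho_k$. As the noise series converges, $y_n$ is bounded.

Thus $\inf\chi_n>0$, and $w_n\to0$ as in step 1) of Proposition 3. Eventually $\chi_n=1$, so Proposition 3b) applies. Finally,
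$$E[|z_{n+1}|^2\mid\mathcal F_n]\le(1+2a_n\chi_nq_n+Ca_n^2)|z_n|^2+Ca_n^2-2a_n\chi_np_n|z_n|^2.$$
A second application of the Robbins–Siegmund theorem gives $z_n\to0$. □

*Remark 3:* If the noise does not depend on the state, Fubini's theorem shows that, for almost every noise path in Theorem 4, almost every initial value leads to $0$. This does not conflict with [2, Theorem 2], which assumes a Lyapunov function and convergence from all initial values along one noise path.

## VI. Concluding Remarks

For nonincreasing Robbins–Monro steps, under the noise conditions of Section II, $t_n=O(\log n)$ is the exact condition for criteria (S) and (M) to hold for all smooth regression functions. For steps $n^{-\alpha}$, $1/2<\alpha<1$, the algorithm can converge almost surely to a root that almost no ODE solution approaches. It can also fail to converge when every ODE solution converges to a stable root. Results on its limit therefore need further structure, such as asymptotic stability, dominant stability, or a Łojasiewicz inequality.

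The fields constructed here are not gradients, and the noise is bounded. Theorem 2 covers every step sequence in C1) that violates (3), whereas Theorems 3c) and 4 require (11). It would be of interest to know whether (3) is also the threshold for $C^\infty$ gradient fields.

## Appendix

### A. Proof of Lemma 1

Replacing $H_k$ by $H_k1_{\{|H_k|\le M\}}$ for each integer $M$, we may assume $|H_k|\le M$. The series is then an $L^2$-bounded martingale, so it converges.

If $t_m-t_n\le T$ and $n$ is large, then $\sum_{k=n}^{m-1}a_k^2\le a_nT$. By the maximal Azuma–Hoeffding inequality, the asserted bound fails for a given pair $(n,T)$ with probability at most $2n^{-3}$, provided $C$ is large. Sum over $n$ and the integers $T\le n$, and apply the Borel–Cantelli lemma. Rounding $T$ up changes only the constant. □

### B. Proof of Lemma 2

Let $\Gamma$ be the event that all three properties hold. Fix $N$ and put $\Pi_n=\prod_{k=N}^{n-1}c_k$. Set $H_k=1/\Pi_{k+1}$ if $\frac12\le|\Pi_{k+1}|\le2$, and $H_k=1$ otherwise. Then $H_k$ is $\mathcal F_k$-measurable and $\frac12\le|H_k|\le2$. Define
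$$Z_N=\zeta_N+\sum_{k\ge N}a_kH_k\xi_{k+1},\qquad V_N=|\zeta_N|^2+\sum_{k\ge N}a_k^2.$$
By C2) and Burkholder's inequality, there are constants $c,C>0$ such that
$$E[|Z_N|^2\mid\mathcal F_N]\ge cV_N,\qquad E[|Z_N|^4\mid\mathcal F_N]\le CV_N^2.$$
The Cauchy–Schwarz inequality gives $P(Z_N=0\mid\mathcal F_N)\le1-c^2/C$.

On $\Gamma$, we have $Z_N=\lim_n\zeta_n/\Pi_n=0$ for all large $N$. Thus $P(\Gamma\cap\{Z_N\ne0\})\to0$. Since $P(\Gamma\mid\mathcal F_N)\to1_\Gamma$, it follows that $1_\Gamma\le1-c^2/C$ almost surely. Hence $P(\Gamma)=0$. □

### C. Proof of Lemma 3

*1) One step.* Put
$$K=204B^2,\qquad c=\frac{b^2}{8K},\qquad\Phi(u)=\frac1{1+u^2},\qquad u_k=y_k\Big(\frac\mu{Ka_k}\Big)^{1/2}.$$
Let $k$ be large, so that $h=\mu a_k\le1/2$. Suppose $\lambda_k\ge2\mu$ and $y_k^2\le\mu$. Set
$$u'=\big(1+a_k(\lambda_k-y_k^2)\big)u_k,\qquad\eta=(h/K)^{1/2}\xi_{k+1}.$$
Then $|u'|\ge(1+h)|u_k|$ and $|\eta|\le1/4$. If the recursion holds at step $k$, monotonicity of the steps gives $\Phi(u_{k+1})\le\Phi(u'+\eta)$. We claim that

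$$E[\Phi(u'+\eta)\mid\mathcal F_k]\le(1-ch)\Phi(u_k).\tag{20}$$

If $|u'|\le1/4$, use $\Phi''\le-1/4$ on $[-1/2,1/2]$. Taylor's formula bounds the left side by $\Phi(u')-ch$. This proves (20), since $\Phi(u')\le\Phi(u_k)\le1$.

If $|u'|>1/4$, then $u_k^2\le(1-h)u'^2$ gives $\Phi(u')\le(1-h/17)\Phi(u_k)$. Within distance $1/4$ of $u'$ we have $|\Phi''|\le6\Phi\le12\Phi(u')$. The left side of (20) is therefore at most
$$(1+h/34)\Phi(u')\le(1-h/34)\Phi(u_k).$$
Since $c\le1/34$, (20) follows again.

*2) Escape.* Fix a large $n$ and a dyadic $\mu$. Let $I_k$ indicate that, at every step $k'\in[n,k)$, the recursion holds, $\lambda_{k'}\ge2\mu$, and $y_{k'}^2\le\mu$. By (20),
$$I_k\,\Phi(u_k)\,e^{c\mu(t_k-t_n)},\qquad k\ge n,$$
is a nonnegative supermartingale starting at a value at most $1$. The probability that it ever exceeds $n^2/\mu$ is at most $\mu/n^2$. These bounds are summable over $n$ and dyadic $\mu$. Almost surely, therefore, the level is not exceeded for any large $n$ and any $\mu$.

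Suppose hypothesis 1) holds and $y_k^2\le\mu$ throughout $[n,m]$. Then $u_m^2\le1/(Ka_m)$, and (5) gives
$$c\mu(t_m-t_n)\le\log\frac{n^2}\mu+\log\Big(1+\frac1{Ka_m}\Big)\le6\log\frac1{\mu a_m}.$$
With $C_0=6/c$, this contradicts hypothesis 3). Hence $|y_{k_0}|>\sqrt\mu$ for some $k_0\in[n,m]$. By symmetry, assume $y_{k_0}>\sqrt\mu$.

*3) Persistence.* For large $k$, the map $y\mapsto y+a_k(\lambda_k-y^2)y$ is increasing on a bounded interval containing the path. For $k\in[n,m']$, its value is at least $y$ when $y\in[0,\sqrt\mu]$. Thus $y_k>\sqrt\mu$ implies $y_{k+1}\ge\sqrt\mu+a_k\xi_{k+1}$, and the drift is nonnegative while the path lies in $[0,\sqrt\mu]$. Summing from the latest visit above $\sqrt\mu$ and using hypothesis 2), we obtain inductively $y_k\ge\sqrt\mu/2$ for $k_0\le k\le m'$. □

### D. Proof of Lemma 4

Assume $u_m>2\nu$. For $n\le k<m$ we then have $u_k\ge u_m-\nu\ge u_m/2$.

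For $h=2^{l}u_m/2$, $l\ge0$, consider the indices with $h\le u_k<2h$. Summing the recursion from the first to the last of them gives
$$c\,h^{r+1}\sum_{k:\ h\le u_k<2h}a_k\le2h+\nu\le3h.$$
Summation over $l$ yields $t_m-t_n\le C\,u_m^{-r}$, with $C$ depending only on $c$ and $r$. □
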